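# Unbiased rerandomization with treatment groups of unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization leaves the difference in means unbiased when the two groups have equal size and the acceptance criterion treats them symmetrically. We show that these conditions are also necessary, in finite samples, for the usual kinds of criteria. With unequal groups, the only unbiased rule that accepts according to a fixed function of Mahalanobis distance is pure randomization. An exact formula gives a bias proportional to the variance removed. Nevertheless, rerandomizing successive halves of the sample is exactly unbiased for all group sizes and all criteria. It attains the usual asymptotic reduction in variance with about twice the computation. A second exactly unbiased procedure also keeps the original threshold and, to any desired accuracy, the original randomization distribution.

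## 1. A brief history of the equal-size condition

A program has places for a quarter of the schools in a district, and the places are allocated by lottery. If unbalanced draws are discarded, does every school still have one chance in four?

Suppose the covariate indicates the district's only rural school. The Mahalanobis distance between the groups is $3$ if that school is treated and $1/3$ otherwise. Any threshold between these values denies it the program. Had half the schools been treated, no Mahalanobis threshold could have altered its chance.

Morgan and Rubin (2012, Theorem 2.1) proved that rerandomization is unbiased if the groups have equal size and the criterion is unchanged when their labels are exchanged. They gave a three-unit example of bias with unequal groups. As a remedy they suggested forming several equal groups and merging them, which multiplies the number of differences to be balanced. When the two group sizes are coprime, the equal groups are single units and nothing is gained.

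Later exact results have retained equal sizes [Branson, Dasgupta and Rubin (2016); Zhu and Liu (2023)]. For unequal sizes, unbiasedness is known asymptotically [Li, Ding and Rubin (2018); Wang and Li (2022)]. The corresponding distortion of inclusion probabilities in survey sampling has been studied by Fuller (2009) and Chauvet, Haziza and Lesage (2017). To our knowledge, it has not been determined whether a better criterion could remove the bias, or whether removing it must cost precision.

We (a) prove two converses to the theorem of Morgan and Rubin, (b) relate bias to variance reduction by an exact identity and (c) construct exactly unbiased rerandomization procedures for arbitrary group sizes.

## 2. Which criteria are unbiased?

### 2.1. Setting

Let $\mathbf x$ be an $n\times k$ covariate matrix, with $n\ge4$ and $1\le k\le n-2$. Its mean is $\bar x$ and its sample covariance matrix $S$ is nonsingular. The assignment $W\in\{0,1\}^n$ has $n_1\ge1$ treated units and $n_0\ge1$ controls. Write $p=n_1/n$ and $q=1-p$. *Pure randomization* draws $W$ uniformly.

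Let $r$ be the vector with entries $q\,y_i(1)+p\,y_i(0)$, centered to have mean zero. The difference in means $\hat\tau$ and the average treatment effect $\tau$ satisfy
$$
\hat\tau-\tau=\frac{r'(W-p\mathbf 1)}{npq}. \tag{1}
$$
Thus $\hat\tau$ is unbiased for all potential outcomes exactly when every unit is treated with probability $p$.

A criterion $\varphi(\mathbf x,W)\in[0,1]$ gives the probability that a proposed assignment is accepted. We call it *unbiased at* $\mathbf x$ if
$$
\sum_W\varphi(\mathbf x,W)(W-p\mathbf 1)=0. \tag{2}
$$

Define
$$
V=(\mathbf x-\mathbf 1\bar x')\{(n-1)S\}^{-1/2},\qquad
u_W=\frac{W-p\mathbf 1}{\sqrt{npq}},\qquad
Z=\sqrt{n-1}\,V'u_W .
$$
The columns of $V$ are orthonormal vectors in $\mathbf 1^\perp$, and $u_W$ is a unit vector in $\mathbf 1^\perp$. The vector $Z$ is the standardized difference in covariate means, and $M=|Z|^2$ is the Mahalanobis distance. The squared length $h_i$ of row $i$ of $V$ is the leverage of unit $i$.

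### 2.2. Criteria based on covariate means

Call $\varphi$ *mean-based* if $\varphi=\eta(\bar x,S,Z)$ for a measurable function $\eta$. This class includes Mahalanobis thresholds, calipers, tiers of covariates, ridge criteria and randomized versions of them. No continuity or monotonicity is assumed.

**Theorem 2.1.** *Suppose a mean-based criterion is unbiased at almost every $\mathbf x$. Then, up to null sets:*

*(i) If $n_1=n_0$, then $\varphi(\mathbf x,W)=\varphi(\mathbf x,\mathbf 1-W)$.*

*(ii) If $n_1\ne n_0$, then $\eta(\bar x,S,Z)+\eta(\bar x,S,-Z)$ does not depend on $Z$. In particular, a criterion that ignores the sign of $Z$ is equivalent to pure randomization.*

*(iii) If $n_1\ne n_0$ and $n(n+1)\ne6n_0n_1$, then $\eta$ itself does not depend on $Z$.*

The proof tests (2) against harmonic polynomials, as in the theory of spherical designs [Delsarte, Goethals and Seidel (1977)]. Let $P_j$ be the Gegenbauer polynomials for the unit sphere of $\mathbf 1^\perp$, normalized by $P_j(1)=1$. We use the following standard facts [Dai and Xu (2013), Chapter 1].

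The polynomial $P_j$ has degree $j$ and the parity of $j$. For a unit vector $u$ and $j\ge1$, the function $v\mapsto P_j(u'v)$ has mean zero on the sphere. If $Y$ is a homogeneous harmonic polynomial of degree $j$ and $|v|=1$, then the average of $Y(Ov)$ over orthogonal maps $O$ fixing $u$ is $Y(u)P_j(u'v)$.

*Proof.* Give $\mathbf x$ independent rows with a common nonsingular normal distribution. Orthogonal maps fixing $\mathbf 1$ preserve this law, fix $(\bar x,S)$ and rotate $V$. Hence, given $(\bar x,S)$, the matrix $V$ is a uniformly distributed orthonormal $k$-frame in $\mathbf 1^\perp$. We condition on $(\bar x,S)$ throughout and write $\eta(Z)$.

Fix $W$ and a unit vector $b\in\mathbb R^k$. Given $Z$, the law of $Vb$ is invariant under orthogonal maps fixing $\mathbf 1$ and $u_W$. Therefore
$$
\mathbb E\{Y(Vb)\mid Z\}=Y(u_W)\,P_j\!\left(\frac{b'Z}{\sqrt{n-1}}\right). \tag{3}
$$
The law of $Z$ does not depend on $W$, so neither does
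$$
c_j(b)=\mathbb E\big\{\eta(Z)P_j(b'Z/\sqrt{n-1})\big\}.
$$
Multiplying (2) by $Y(Vb)$ and taking expectations gives
$$
c_j(b)\sum_W Y(u_W)(W-p\mathbf 1)=0. \tag{4}
$$

Let $\omega=e^{2\pi i/3}$ and $z=(1,\omega,\omega^2,0,\ldots,0)'$. Because $\sum z_i=\sum z_i^2=0$, the polynomial $Y(v)=(z'v)^j$ is harmonic on $\mathbf 1^\perp$. For this choice, the sum in (4) is a nonzero multiple of
$$
A_j=\mathbb E_W\{\zeta^j(W-p\mathbf 1)\},\qquad \zeta=W_1+\omega W_2+\omega^2W_3,
$$
where $\mathbb E_W$ refers to pure randomization. We determine when $A_j$ must be nonzero, for $j\ge1$.

Let $t=W_1+W_2+W_3$. If $t$ is $0$ or $3$, then $\zeta=0$. If $t=1$, then $\zeta^3=1$, and if $t=2$, then $\zeta^3=-1$. These last two events have probabilities $\kappa(n_0-1)$ and $\kappa(n_1-1)$, where
$$
\kappa=\frac{3n_0n_1}{n(n-1)(n-2)}.
$$

If $j\equiv2\pmod3$, use $z'A_j=\mathbb E_W\zeta^{j+1}$. If $j\equiv1\pmod3$, use $\bar z'A_j=\mathbb E_W(\zeta^{j}\bar\zeta)$. In both cases the value is
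$$
\kappa\{(n_0-1)-(-1)^j(n_1-1)\}
=\begin{cases}\kappa(n_0-n_1),&j\text{ even},\\ \kappa(n-2),&j\text{ odd}.\end{cases}
$$
If $3$ divides $j$, the first three entries of $A_j$ sum to $\mathbb E_W\{(t-3p)\zeta^j\}$. This equals
$$
\kappa\{(1-3p)(n_0-1)+(-1)^j(2-3p)(n_1-1)\}
=\frac{\kappa}{n}\times\begin{cases}(n_0-n_1)(n-3),&j\text{ even},\\ n(n+1)-6n_0n_1,&j\text{ odd}.\end{cases}
$$

Suppose $n_1\ne n_0$. Then (4) gives $c_j(b)=0$ for every even $j\ge2$ and every $b$. So $\eta-\mathbb E\eta$ is orthogonal to all even powers of $b'Z$. These powers span the even polynomials in $Z$. Since $Z$ is bounded, polynomials are dense in $L^2$ of its law, and the even part of $\eta-\mathbb E\eta$ vanishes. This proves (ii).

Similarly, the odd part of $\eta$ vanishes whenever $n(n+1)\ne6n_0n_1$. Together with (ii), this proves (iii). If $n_1=n_0$, then $n(n+1)-6n_0n_1=n(2-n)/2\ne0$, and replacing $W$ by $\mathbf 1-W$ negates $Z$. This proves (i). ∎

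### 2.3. Bias in proportion to balance

The case $j=2$ measures the bias. Let $d_i=(n-1)h_i$ be the squared standardized distance of unit $i$ from the covariate mean. As in Morgan and Rubin (2012, Section 4), we take both $\mathbf x$ and $W$ to be random and condition on acceptance.

**Theorem 2.2.** *Let the rows of $\mathbf x$ be independent with a common nonsingular normal distribution. Let $\varphi$ be mean-based with positive acceptance probability, and put $v=\mathbb E(M\mid\text{accept})/k$. If $y_i(1)=y_i(0)=d_i$, so that $\tau=0$, then*
$$
\mathbb E(\hat\tau\mid\text{accept})=-\frac{n-1}{n-2}\cdot\frac{q-p}{npq}\;k(1-v). \tag{5}
$$

*Proof.* Fix $W$ and let $Y(g)=\sum_i(W_i-p)g_i^2$. On $\mathbf 1^\perp$ this quadratic form has trace $(1-1/n)\sum_i(W_i-p)=0$, so it is harmonic. Also
$$
Y(u_W)=q-p,\qquad P_2(t)=\frac{(n-1)t^2-1}{n-2}.
$$
Summing (3) over the coordinate vectors $b$ gives
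$$
\mathbb E\Big\{\sum_i(W_i-p)h_i\Bigm| W,Z,\bar x,S\Big\}=(q-p)\frac{M-k}{n-2}.
$$
Acceptance depends only on the conditioning variables, so (1) gives (5). ∎

Here $1-v$ is the average proportional reduction in the mean squares of the entries of $Z$. Any such reduction moves outlying units toward the larger group. With $n=40$, $n_1=10$, $k=10$ and $v=0.15$, the bias is $-0.58$, about four tenths of the standard error under pure randomization.

### 2.4. Other measures of imbalance

Some criteria use more than means. Consider accepting when $m(\mathbf x,W)\le a$, for a score $m$ that is unchanged when the rows of $\mathbf x$ and $W$ are permuted together. Assume that $m$ is real-analytic in $\mathbf x$ on a connected, open, permutation-invariant set $\mathcal X$. Gaussian kernel discrepancies and sums of squared differences in higher moments are examples.

**Theorem 2.3.** *Let $J$ be an open interval that meets the range of $m$. Suppose the criterion $m\le a$ is unbiased for all $\mathbf x\in\mathcal X$ and $a\in J$. Then either $m$ does not depend on $W$, or $n_1=n_0$ and $m(\mathbf x,W)=m(\mathbf x,\mathbf 1-W)$.*

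*Proof.* Write $W\sim W^*$ if $m(\cdot,W)=m(\cdot,W^*)$ throughout $\mathcal X$. Permutations of the units preserve this relation. By analyticity, inequivalent assignments tie only on a nowhere dense set. We can therefore choose $\mathbf x$ and $W$ such that $m(\mathbf x,W)\in J$ and only equivalent assignments tie at $\mathbf x$.

Apply (2) at $a=m(\mathbf x,W)$ and at a slightly smaller threshold. Subtracting gives
$$
\sum_{W^*\sim W}(W^*-p\mathbf 1)=0,
$$
so some $W^*\ne W$ is equivalent to $W$. If $W^*=\mathbf 1-W$, then $n_1=n_0$, and permuting the units gives the second alternative.

Otherwise there are units $i,j$ with $W^*_i=W^*_j$ and $W_i\ne W_j$. Their transposition $\sigma$ fixes $W^*$, so $\sigma W\sim W^*\sim W$. By permutation invariance, any two assignments differing by one swap are equivalent. Swaps connect all assignments, which gives the first alternative. ∎

## 3. Rerandomization by halves

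### 3.1. Procedure

Section 2 concerns a single decision about the whole assignment. We now divide that decision into stages. Begin with all units unassigned, and with $n_1$ treatment places and $n_0$ control places open.

1. If only one group has open places, assign the remaining units to it and stop.
2. Split the $m$ unassigned units into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Rerandomize the split until it is acceptably balanced.
3. Using fresh randomness, retain one part, with probability proportional to its size.
4. Assign the whole of the other part to the group with more open places, breaking ties in favor of control. Return to Step 1 with the retained part.

Step 4 is possible because that group has at least $\lceil m/2\rceil$ open places. If $n_1=n_0$, there is one stage, and a symmetric criterion gives ordinary rerandomization. If every split is accepted, the result is pure randomization.

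There are at most $\lceil\log_2n\rceil$ stages, and their sizes sum to at most $2n+\lceil\log_2n\rceil$. When each stage accepts with probability at least $p_a$, the expected work of drawing and checking splits is thus at most about twice that of ordinary rerandomization at $p_a$.

### 3.2. Unbiasedness

**Theorem 3.1.** *For all $n_1$ and $\mathbf x$, and however the splits in Step 2 are chosen, every unit is treated with probability $p$. Hence $\mathbb E\hat\tau=\tau$.*

*Proof.* At the start of stage $j$, let $\pi^{(j)}_i=W_i$ for an assigned unit. For an unassigned unit, let $\pi^{(j)}_i$ be the proportion of open places that are treatment places. This vector starts at $p\mathbf 1$ and ends at $W$.

Suppose the group with fewer open places has $s$ of the $m$ places. Consider a unit in a part of size $m'$. Its share of that group becomes $s/m'$ with probability $m'/m$, and zero otherwise. The expected share is its current share $s/m$. Thus $\pi^{(j)}$ is a martingale, and $\mathbb EW=p\mathbf 1$. ∎

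The proof allows splits chosen by eye, or even with knowledge of the outcomes. A prespecified rule is needed for a randomization test, which then simply reruns the procedure.

### 3.3. Precision

At each stage, compute the Mahalanobis distance between the two parts from the covariance matrix of the unassigned units, using a pseudo-inverse if necessary. Accept a split if its distance is at most the $p_a$-quantile over all splits at that stage.

We use a standard finite-population condition.

**Condition A.** The values $k$ and $p_a\in(0,1)$ are fixed, and $p\to p_*\in(0,1)$. The covariance matrix of $(x_i,r_i)$ converges. The limit of $S$ is nonsingular, and the variance $S_r^2$ of $r$ has a positive limit. Finally, $\max_i(|x_i-\bar x|^2+r_i^2)/n\to0$.

Let $R^2$ be the limiting squared multiple correlation of $r$ with $\mathbf x$. Let $\sigma_n^2=S_r^2/(npq)$, the variance of $\hat\tau$ under pure randomization. Let $a$ be the $p_a$-quantile of $\chi^2_k$, and let $L$ be the first coordinate of a standard normal $k$-vector conditioned to have squared length at most $a$. Morgan and Rubin (2012, Theorem 3.1) showed that
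$$
\operatorname{var}(L)=v_a=\frac{P(\chi^2_{k+2}\le a)}{P(\chi^2_k\le a)}.
$$
Let $\theta_j$ be the distance from $2^jp_*$ to the nearest integer, and put
$$
\rho_j=\frac{2^{-j}\theta_j^2}{p_*(1-p_*)},\qquad j\ge0.
$$

**Theorem 3.2.** *The weights $\rho_j$ sum to one. Under Condition A, rerandomization by halves satisfies*
$$
\frac{\hat\tau-\tau}{\sigma_n}\ \xrightarrow{d}\ \sqrt{1-R^2}\,G+R\sum_{j\ge0}\sqrt{\rho_j}\,L_j,
$$
*where $G\sim N(0,1)$ and the copies $L_j$ of $L$ are independent. Moreover,*
$$
\frac{\operatorname{var}(\hat\tau)}{\sigma_n^2}\longrightarrow1-(1-v_a)R^2. \tag{6}
$$

We prove this in the Appendix. The limit (6) is exactly that of ordinary rerandomization. Taking $r$ to be a linear combination of covariates shows that each such combination has its variance reduced by $100(1-v_a)$ percent.

For comparison, suppose $g$ equal groups are balanced by summing the Mahalanobis distances of $g-1$ orthogonal contrasts, and are then merged. This replaces $k$ by $(g-1)k$ in $v_a$. With $k=10$ and $p_a=0.001$, merging reduces covariate variance by 74% for a 1:2 allocation and by 65% for a 1:3 allocation. Halving reduces it by 88% for every allocation ratio.

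## 4. Keeping the original threshold

Halving controls each split, but its final assignment can have $M>a$, and its limit law differs from the usual one. Both features can be avoided with more computation. Extend $Z(w)$ to real vectors $w$ by the formula of Section 2.1, and let $h=\max_ih_i$.

We need a form of the cube method [Deville and Tillé (2004); Chauvet and Tillé (2006)].

**Lemma 4.1.** *If $w\in[0,1]^n$ has sum $n_1$, there is a random assignment $W$ with $\mathbb EW=w$ such that, always,*
$$
|Z(W)-Z(w)|\le(k+1)\sqrt{h/(pq)},
$$
*and $\operatorname{var}(r'W)\le(k+2)|r|^2/4$ for every $r$.*

*Proof.* While at least $k+2$ coordinates are fractional, choose a nonzero direction supported on $k+2$ of them and orthogonal to $\mathbf 1$ and the columns of $V$. Move forward or backward until a coordinate reaches $0$ or $1$, with probabilities that make the mean displacement zero.

At most $k+1$ fractional coordinates remain. Continue with directions supported on two of them and orthogonal to $\mathbf 1$. The sum is an integer, so the process ends at an assignment. Only this second phase changes $Z$, which gives the first bound.

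Each increment $\delta$ has at most $k+2$ nonzero entries, so $(r'\delta)^2\le(k+2)\sum_ir_i^2\delta_i^2$. Summing expectations over the martingale increments and using $\operatorname{var}(W_i)\le1/4$ gives the second bound. ∎

Fix $\epsilon\in(0,1)$ and proceed as follows.

1. Draw $N$ independent assignments by ordinary rerandomization with $M\le a$. Let $\overline W$ be their average.
2. Find the smallest $\lambda\in[\epsilon,1]$ for which
$$
w=p\mathbf 1-\frac{1-\lambda}{\lambda}(\overline W-p\mathbf 1)
$$
lies in $[0,1]^n$ and satisfies $|Z(w)|\le\sqrt a/2$. The value $\lambda=1$ always qualifies.
3. With probability $1-\lambda$, use one of the $N$ assignments, chosen uniformly. Otherwise, round $w$ by Lemma 4.1.

**Theorem 4.2.**

*(i) Whenever some assignment has $M\le a$, the procedure is exactly unbiased. Its total variation distance from ordinary rerandomization is at most $\mathbb E\lambda$.*

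*(ii) If $4(k+1)^2h\le apq$, then such an assignment exists, and the output always has $M\le a$.*

*(iii) Under Condition A, the hypothesis of (ii) eventually holds. If also $N/\log n\to\infty$, then $\mathbb E\lambda\to\epsilon$ and*
$$
\limsup_{n\to\infty}\frac{\operatorname{var}(\hat\tau)}{\sigma_n^2}\le1-(1-v_a)R^2+\frac{(k+2)\epsilon}{4p_*(1-p_*)}.
$$

*Proof.* Given the list, the output has mean $(1-\lambda)\overline W+\lambda w=p\mathbf 1$. A uniformly chosen member of the list has the ordinary rerandomization law, and we replace it with probability $\mathbb E\lambda$. This proves (i).

Under the hypothesis of (ii), rounding moves $Z$ by at most $\sqrt a/2$. Applying this first to $p\mathbf 1$ and then to $w$ proves (ii).

Condition A implies $h\to0$. To study $\lambda$, fix a unit $i$ and draw a pure randomization. If $i$ is a control, swap it with a uniformly chosen treated unit. The result is uniform conditional on $W_i=1$, and $Z$ has moved by at most $2\sqrt{h/(pq)}$. Since $M$ has a continuous limit law,
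$$
P(M\le a\mid W_i=1)\to p_a
$$
uniformly in $i$. By Bayes' rule, $P(W_i=1\mid M\le a)-p\to0$ uniformly in $i$.

Hoeffding's inequality and a union bound now give $\max_i|\overline W_i-p|\to0$ in probability. Also, $Z(\overline W)$ averages $N$ independent bounded vectors whose mean tends to zero by Lemma A.1. Hence $P(\lambda=\epsilon)\to1$.

Finally, put $T(w)=r'w/(npq\,\sigma_n)$, so that $T(W)=(\hat\tau-\tau)/\sigma_n$. Then $\lambda T(w)^2\le T(\overline W)^2/\epsilon$. Writing $W^{(1)}$ for the first member of the list, Lemma 4.1 gives
$$
\mathbb ET(W)^2\le\mathbb ET(W^{(1)})^2+\frac{\mathbb ET(\overline W)^2}{\epsilon}+\frac{k+2}{4pq}\,\mathbb E\lambda .
$$
By Lemma A.1, $T(W^{(1)})$ has mean tending to zero and second moment tending to $1-(1-v_a)R^2$. The middle term therefore vanishes, which proves (iii). ∎

Consequently, the size of any test and the coverage of any interval designed for ordinary rerandomization change asymptotically by at most $\epsilon$.

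## 5. Discussion

### 5.1. Other unbiased designs

The cube method and the Gram–Schmidt walk [Harshaw, Sävje, Spielman and Zhang (2024)] already balance linear functions of covariates with prescribed marginal probabilities. They use their own algorithms in place of the experimenter's acceptance rule. Theorem 3.1 allows any acceptance rule for the splits, and Theorem 4.2 retains the distribution on which existing rerandomization inference is based.

Our procedures are splitting methods in the sense of Deville and Tillé (1998). Repeated halving is also a familiar tool in discrepancy theory and in thinning [Lovász, Spencer and Vesztergombi (1986); Dwivedi and Mackey (2024)]. The contributions here are the necessity results, the identity (5), and the proofs that splitting can preserve the precision and the law of rerandomization. The role of leverage in (5) parallels its role in the bias of regression adjustment [Lei and Ding (2021)].

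### 5.2. Extensions and limitations

With more than two groups, use halving to select the first group, then to select the second from the remaining units, and so on. Applying Theorem 3.1 conditionally shows that each unit enters each group with probability proportional to its size. The procedure can also be run within blocks.

Some restriction on the criterion is needed in Section 2. For example, arrange the units on a circle in order of their first covariate, and accept the $n$ assignments that treat $n_1$ consecutive units. This rule is unbiased for every $n_1$, but belongs to neither class considered there. Theorem 2.1 also does not cover thresholds that depend on $\mathbf x$ beyond $\bar x$ and $S$.

The unbiasedness results hold in finite samples. The comparisons of precision are asymptotic, with $k$ and $p_a$ fixed.

## 6. Conclusion

With unequal groups, the usual accept-or-reject rules cannot improve balance without changing some units' chances of treatment. Equal chances can be restored exactly by rerandomizing successive halves, with no asymptotic loss of precision. With a list of acceptable assignments, the original threshold and nearly all of the original randomization distribution can be kept as well.

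## Appendix

We use the following form of the finite-population central limit theorem [Li and Ding (2017)]. Suppose populations of $m$ vectors $\xi_i$ have covariance matrices tending to $\Sigma$, and $\max_i|\xi_i-\bar\xi|^2/m\to0$. Draw a simple random sample of size $m'$, where $m'/m$ has a limit in $(0,1)$. Then
$$
(1/m'-1/m)^{-1/2}(\bar\xi_{\rm sample}-\bar\xi)\xrightarrow{d}N(0,\Sigma),
$$
and the sample covariance matrix tends to $\Sigma$ in probability.

The limit law in the next lemma is due to Li, Ding and Rubin (2018).

**Lemma A.1.** *Under Condition A and pure randomization, the $p_a$-quantile of $M$ tends to $a$. Let $a_n\to a$ and condition on $M\le a_n$. Then the standardized treated-group mean $T$ of $r$ converges to $\sqrt{1-R^2}\,G+RL$, in law and in its first two moments. Also $\mathbb EZ\to0$, and the treated-group covariance matrix converges in probability to the population limit.*

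*Proof.* Before conditioning, $(T,Z)$ has a joint normal limit and $M\xrightarrow{d}\chi_k^2$. This gives the quantile and the conditional limit law, because the boundary of the ball has limiting probability zero.

Before conditioning, $T^2$ has mean one and converges in law to $\chi_1^2$, so it is uniformly integrable. Conditioning multiplies probabilities by a bounded factor. It therefore preserves both uniform integrability and convergence in probability. Finally, the conditioned $Z$ is bounded and has a symmetric limit law. ∎

*Proof of Theorem 3.2.* Since $\theta_{j+1}=\min(2\theta_j,1-2\theta_j)$,
$$
\theta_j(1-\theta_j)=\theta_j^2+\tfrac12\theta_{j+1}(1-\theta_{j+1}).
$$
Iterating gives $\sum_j2^{-j}\theta_j^2=p_*(1-p_*)$, so the weights sum to one.

For convenience, continue halving until one unit remains, even after a group is full. This does not affect $W$. At stage $j\ge0$, let $U_j$ be the set of unassigned units, $m_j$ its size, and $s_j$ the smaller number of open places. We have
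$$
|m_{j+1}-m_j/2|\le\tfrac12,\qquad s_{j+1}=\min(s_j,m_{j+1}-s_j).
$$
Hence, for fixed $j$, $m_j/n\to2^{-j}$ and $s_j/m_j\to\theta_j$, uniformly over the random choices.

The martingale of Theorem 3.1 gives $r'(W-p\mathbf 1)=\sum_j\Delta_j$, where
$$
\Delta_j=r'(\pi^{(j+1)}-\pi^{(j)})=\pm s_j(\bar r_{U_{j+1}}-\bar r_{U_j}).
$$
The sign is determined by the past, and $\Delta_j=0$ after termination.

*Late stages.* Let $S_j^2$ be the sample variance of $r$ on $U_j$. Given the past and its size $m'$, the retained part is a simple random sample conditioned on an event of probability at least $p_a$. The choice in Step 3 gives $\mathbb E(1/m'-1/m_j\mid\text{past})=1/m_j$. Therefore
$$
\mathbb E(\Delta_j^2\mid\text{past})\le\frac{s_j^2S_j^2}{p_am_j}\le\frac1{2p_a}\sum_{i\in U_j}r_i^2, \tag{7}
$$
using $s_j\le m_j/2$ and $m_j\ge2$. Each stage retains a given unit with probability at most $2/3$. By orthogonality of martingale increments,
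$$
\mathbb E\Big(\sum_{j\ge J}\Delta_j\Big)^2\le\frac{3}{2p_a}\Big(\frac23\Big)^J|r|^2. \tag{8}
$$

*A fixed stage.* By induction on $j$, Lemma A.1 shows that the covariance matrix on $U_j$ converges in probability to the original limit. The bound on the largest entry is inherited from the full population. Here the lemma is applied conditionally on $U_j$ and the retained size, along subsequences on which its hypotheses hold almost surely.

Put $D_j=\Delta_j/(npqS_r^2)^{1/2}$. Since $s_j^2/(m_jnpq)\to\rho_j$, the lemma shows that the conditional law of $D_j$ given the past converges in probability to the symmetric law of
$$
\sqrt{\rho_j}\big(\sqrt{1-R^2}\,G_j+RL_j\big),
$$
where $G_j$ is standard normal and independent of $L_j$. Its conditional second moment converges in probability to $\rho_j\{1-(1-v_a)R^2\}$. By (7) these conditional moments are uniformly bounded, so the unconditional moments have the same limit.

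*Combining the stages.* The limiting conditional laws are nonrandom. Successive conditioning in the joint characteristic function therefore shows that $D_0,\ldots,D_{J-1}$ have independent limits. By (1), $(\hat\tau-\tau)/\sigma_n=\sum_jD_j$. By (8), the tail of this sum tends to zero in $L^2$ as $J\to\infty$, uniformly in $n$. Letting first $n$ and then $J$ tend to infinity proves both claims, because $\sum_j\sqrt{\rho_j}\,G_j$ is standard normal. ∎
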